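\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\trans}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SR}{\mathcal{S}_R}
\newcommand{\SH}{\mathcal{S}_H}
\newcommand{\hSR}{\widehat{\mathcal{S}}_R}
\newcommand{\hSH}{\widehat{\mathcal{S}}_H}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Computational Price of Pursuing\\ Sources of Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a mixture regression with $m$ clusters and $p_0$ relevant predictors, of which only $p_{00}$ are \textit{sources of heterogeneity}. Sharing the other effects across clusters lowers the number of coefficients from $mp_0$ to $p_0+(m-1)p_{00}$. We determine whether it also lowers the sample size needed to find the relevant predictors and the sources. We take a Gaussian design, separated clusters, fixed $p_{00}$ and any $m\le p_0$. With unlimited computation the full saving is realized: $p_0$ observations suffice, up to a logarithm. In polynomial time, under a standard lattice assumption, the required sample size is $p_0\min\{1/\alpha,m^2\}$ up to subpolynomial factors, where $\alpha$ is a lower bound on the mixing probabilities. For equally likely clusters this is $mp_0$, the number of coefficients when nothing is shared. Below this size no efficient procedure can even tell whether any slope is heterogeneous, although the clusters are polynomially many standard deviations apart. The lower bound rests on a multiscale decomposition of the uniform distribution into Gaussians. The matching algorithm learns the upper envelope of the cluster regression functions, and it allows unknown unequal variances and more predictors than observations.
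\end{abstract}

\section{Introduction}

Finite mixture regression describes a population in which the relation between a response $y$ and a predictor vector $x\in\R^p$ changes from one latent cluster to another. Regularization makes it possible to select the relevant predictors in such a model (Khalili and Chen, 2007; St\"adler et al., 2010). Li et al.\ (2020) posed the finer problem of \textit{heterogeneity pursuit}, which asks which of the relevant predictors act differently in different clusters. Their motivating example is imaging genetics, where many variants affect a trait and only a few distinguish the stages of a disease.

A central argument for heterogeneity pursuit is parsimony. Suppose that $p_0$ predictors are relevant and $p_{00}$ of them are sources of heterogeneity. Then $m$ clusters need $p_0+(m-1)p_{00}$ regression coefficients in place of $mp_0$, and Li et al.\ point to large $m$ and small $p_{00}$ as the case with the most to gain. The same idea underlies subgroup analysis with common slopes and latent intercepts (Ma and Huang, 2017). One hopes that clusters too small to support their own regressions can still be analyzed, because the whole sample is available for the common effects.

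The existing theory does not say whether this hope is justified. Li et al.\ prove that a consistent local maximizer exists for fixed $p$ and $m$, and leave the high-dimensional case open. Later work treats feature selection with an overspecified number of clusters (Khalili et al., 2026), likelihood ratio tests of heterogeneous effects (Gan et al., 2026), and selection of random coefficients through their variances (Hermann and Holzmann, 2021). Computational barriers are known for sparse mixtures of two regressions (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). Those barriers arise from the search for an unknown support, and do not concern sharing across clusters.

In this work we find the required sample size, with and without a constraint on computation. Let every mixing probability be at least $\alpha$. Up to subpolynomial factors, the answers are
\[
p_0\quad\text{with unlimited computation},\qquad\qquad p_0\min\{1/\alpha,\,m^2\}\quad\text{in polynomial time}.
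\]
The polynomial-time lower bound assumes the hardness of continuous learning with errors, which follows from the worst-case quantum hardness of lattice problems (Bruna et al., 2021). The other three bounds are unconditional. For $\alpha\ge m^{-2}$ the threshold reads $n\alpha\approx p_0$. In the worst case, then, \textit{the smallest cluster must be large enough to estimate all the common effects on its own}. We also show that, for every weight vector with no entry above $1/4$, the problem is hard until at least the largest cluster reaches this size.

The closest earlier results concern regression in dimension $p_0$ whose error has an atom of mass $a$. Efficient methods use about $p_0/a^2$ observations (Gao and Lafferty, 2020; d'Orsi et al., 2021). Diakonikolas et al.\ (2025) prove a statistical query lower bound of order $\sqrt{p_0}/a^2$ using discrete Gaussian errors. The cap $m^2$ in our formula is the counterpart of these results, and we borrow their bell-shaped weights to reach it. Their hard distribution has extremely unequal atoms, however. For equally likely clusters, even with common slopes, these results leave the answer anywhere between $p_0$ and $m^2p_0$. The term $1/\alpha$ is our main subject, and it needs both a different reduction and a different algorithm. Also related is the work of Compton and Schramm (2026). They descend along thresholded residual statistics, as we do, and their minimax lower bound for uniform and other unimodal errors treats a small group of exceptional observations separately, as our reduction does.

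\section{Mixture Effects Model and the Selection Problem}

\subsection{The Model and Its Sources of Heterogeneity}

Let $x=(1,x_2,\ldots,x_p)\trans$, where $x_2,\ldots,x_p$ are independent $N(0,1)$ variables. Let $z$ be a latent label with $\PP(z=j)=\pi_j>0$, let $\epsilon\sim N(0,1)$, and let $x,z,\epsilon$ be independent. We observe $n$ independent copies of $(y,x)$, where
\begin{equation}\label{eq:model}
y=x\trans b_z+\sigma_z\epsilon=\sigma_z(x\trans\phi_z+\epsilon),\qquad \phi_j=b_j/\sigma_j=(\phi_{1j},\ldots,\phi_{pj})\trans .
\end{equation}
Following Li et al.\ (2020), the relevant predictors and the scaled sources of heterogeneity are
\[
\SR=\{k:\phi_{kj}\ne0\text{ for some }j\},\qquad \SH=\{k:\phi_{kj}\ne\phi_{kl}\text{ for some }j,l\}.
\]
When the variances differ, the raw vectors $b_j$ can differ in every relevant coordinate even though $\SH$ is small. Our upper bounds cover this case. Our lower bounds use equal variances, so they also apply if sources are defined through the raw coefficients.

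\subsection{The Parameter Class}

Fix constants $p_{00}\ge2$, $\bar\sigma\ge1$, $\tau\in(0,1/4]$ and $\Gamma$, where $\Gamma$ is sufficiently large in terms of the first three. Positive constants $c,C$ depend only on these and may change from line to line. All limits are as $p_0\to\infty$, with
\[
4\le m\le p_0\le p,\qquad 0\le\alpha\le1/m,\qquad B\ge1 .
\]
Let $\Theta$ be the class of models \eqref{eq:model} that satisfy the following three conditions.

\begin{condition}[Size]\label{c:size}
There are at most $m$ components, and $|\SR|\le p_0$, $|\SH|\le p_{00}$. For every $j$, $\pi_j\ge\alpha$, $\|\phi_j\|\le B$ and $1\le\sigma_j\le\bar\sigma$.
\end{condition}

\begin{condition}[Separation]\label{c:sep}
$\|b_j-b_l\|\ge\Gamma m$ for $j\ne l$.
\end{condition}

\begin{condition}[Signal]\label{c:sig}
Put $\varrho(a,a')=\min\{1,|\arsinh a-\arsinh a'|\}$ and $F_k(a)=\sum_j\pi_j\varrho(\phi_{kj},a)$. Then $F_k(0)\ge\tau$ for $k\in\SR$, and $\inf_aF_k(a)\ge\tau$ for $k\in\SH$.
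\end{condition}

The metric $\varrho$ compares small effects in absolute terms and large effects in relative terms. This reflects the fact that $\sigma_j$ can be estimated only to a relative accuracy. Note that $F_k(0)=0$ for $k\notin\SR$, and $\inf_aF_k(a)=0$ for $k\notin\SH$.

A procedure may use the bounds that define $\Theta$. It is not told the actual number of clusters. We say that it \textit{succeeds} if
\[
\inf_\Theta\PP(\hSR=\SR,\ \hSH=\SH)\to1 .
\]
Throughout we write
\[
\kappa=\min\{1/\alpha,\,m^2\},\qquad L=\log(pB).
\]

\subsection{The Hardness Assumption}

In the continuous learning with errors (CLWE) problem of dimension $d$ and noise level $\varsigma$, one receives pairs $(g_i,t_i)$ with independent $g_i\sim N(0,I_d)$. In the \textit{planted} case,
\[
t_i=\sqrt d\,g_i\trans\theta+\varsigma e_i \bmod 1,
\]
where $\theta$ is a single uniformly random unit vector and the $e_i$ are independent $N(0,1)$ variables. In the \textit{null} case, the $t_i$ are independent and uniform modulo $1$, independently of the $g_i$.

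\begin{condition}[Hardness]\label{c:hard}
For every fixed $a>0$ and $\varsigma=d^{-a}$, the acceptance probabilities of any randomized $\mathrm{poly}(d)$-time test in the two cases differ by $o(1)$ as $d\to\infty$.
\end{condition}

Tests may receive advice of polynomial length. As is usual for this problem, real numbers are handled to polynomially many bits and we do not track rounding. Bruna et al.\ (2021) show that an efficient test yields efficient quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their notation our parameters are $\gamma=\sqrt{2\pi d}\ge2\sqrt d$ and $\beta=\sqrt{2\pi}\,d^{-a}$. Only Theorem~\ref{thm:hard} and its corollary use Condition~\ref{c:hard}.

\section{Asymptotic Properties}

The first result is the statistical benchmark. Since $m\le p_0$ and $p_{00}$ is fixed, the parameter count $p_0+(m-1)p_{00}$ is of order $p_0$.

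\begin{theorem}[Unlimited Computation]\label{thm:stat}
If $n\ge Cp_0L$, some procedure succeeds. If $n\le p_0/5$ and $B\ge p_0^6$, no procedure succeeds.
\end{theorem}

Our main results are the next two theorems.

\begin{theorem}[Polynomial-Time Selection]\label{thm:alg}
If $n\ge C\kappa p_0L^4$, the procedure of Section~\ref{sec:comp} succeeds. Its running time is polynomial in $p$ and $B$.
\end{theorem}

\begin{theorem}[Computational Barrier]\label{thm:hard}
Assume Condition~\ref{c:hard}. Let $p$ and $B$ be bounded by a fixed power of $p_0$, with $B\ge p_0^6$, and fix $\varepsilon\in(0,1)$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $\Theta'=\Theta$ and $n\le\kappa p_0^{1-\varepsilon}$.
\item[(b)] $\pi$ is any weight vector allowed by Condition~\ref{c:size} with largest entry $\pi_{\max}\le1/4$, $\Theta'$ consists of the members of $\Theta$ with these weights, and $n\le p_0^{1-\varepsilon}/\pi_{\max}$.
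\end{enumerate}
Then every polynomial-time procedure satisfies
\[
\inf_{\Theta'}\PP(\hSR=\SR\ \text{ or }\ \hSH=\SH)\to0 .
\]
Moreover, for every polynomial-time test of $\SH=\{1\}$ against $\SH\ne\{1\}$, the two worst-case error probabilities over $\Theta'$ sum to at least $1-o(1)$. Both statements remain true if the algorithm is given the weights, the intercepts, the variances and the labels of the first $\lfloor p_0/8\rfloor$ observations.
\end{theorem}

\begin{corollary}
Assume Condition~\ref{c:hard}, and let $p$ and $B$ be as in Theorem~\ref{thm:hard}. Let $m=p_0^{a+o(1)}$ and $\alpha=p_0^{-a'+o(1)}$ with $0<a\le1$ and $a'\ge a$. The infimum of the exponents $\nu$ for which success is possible with $n=\lceil p_0^\nu\rceil$ is $1$ with unlimited computation, and $1+\min\{a',2a\}$ in polynomial time. For $m$ equally likely clusters the two sample sizes are $p_0^{1+o(1)}$ and $mp_0^{1+o(1)}$.
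\end{corollary}

The hard models are simple. Their intercepts are equally spaced, their common effects are independent normal variables, and one further predictor has effect $\pm1$ according to the parity of the label. All relevant predictors except that one are known in advance, and $p=p_0$ is allowed. So the barrier does not come from sparsity.

The factor $1/\alpha$ can be understood as follows. A rough estimate of the common effects blurs neighboring clusters into a smooth distribution, and only the outer edge of the population stays sharp. Observations near that edge make up a fraction of about $\alpha$ of the sample. If there are many more than $p_0$ of them, they improve the estimate, and the improvement can be iterated. If there are far fewer, a lattice problem can be hidden in the orthogonal complement of their predictor vectors. All proofs are in the Supplementary Materials.

\section{Computation}\label{sec:comp}

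All the $\phi_j$ lie in a subspace spanned by the coordinate vectors $\mathbf e_k$, $k\in\SH$, and one further direction. Call a subspace \textit{good} if every $\phi_j$ is within distance $\eta$ of it, where $\eta\in(0,1)$ is a small constant. The procedure builds a list of subspaces that contains a good one, and then selects the predictors. It uses $O(L)$ fresh batches of $N=\lceil C_0\kappa p_0L^3\rceil$ observations and discards the rest.

\subsection{The Direction Step}

The input is a set $S\ni1$ with $|S|\le p_{00}+1$, and a vector $v$ supported on $S^c$ that is zero or has unit length. Define
\[
w=(x_{S\setminus\{1\}},\,v\trans x)\in\R^r,\qquad x^\perp=x_{S^c}-(v\trans x)v .
\]
The last entry of $w$ is omitted if $v=0$, and $x_{S^c}$ is padded with zeros. Thus $r\le p_{00}+1$.

We first build a finite family $\mathcal T$ of threshold functions $T:\R^r\to(-\infty,\infty]$. If $\kappa=m^2$, it consists of the affine functions whose coefficients lie in a $1$-net of the ball of radius $\bar\sigma B$ in $\R^{r+1}$.

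If $\kappa=1/\alpha<m^2$, we use one batch. A \textit{cap} is a set $\{(w,y):w\in Q,\ y>\ell(w)\}$, where $\ell$ is affine and $Q$ is an intersection of $2r$ closed half-spaces. It is \textit{empty} if it contains no point $(w_i,y_i)$ of the batch. For each power of two $H\in[1,4\bar\sigma B\sqrt{20L}]$, choose $m$ empty caps greedily, each covering as many as possible of the lifted points $(w_i,y_i+H)$ that are not yet covered. Their union has the form $\{y>T_H(w)\}$. Put
\[
\mathcal T=\{T_H-iH/N:\ H\text{ as above},\ 0\le i\le N\}.
\]
This takes polynomial time. In fixed dimension, half-spaces cut out only polynomially many subsets of $2N$ points, and linear programming lists these subsets together with half-spaces that realize them.

On a second batch, compute for every $T\in\mathcal T$
\[
\widehat q_T=\frac1N\sum_i1\{y_i>T(w_i)\},\qquad
\widehat g_T=\frac1N\sum_i1\{y_i>T(w_i)\}\,x_i^\perp,\qquad
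e_T=\Bigl(\frac{C_1L\widehat q_T}N\Bigr)^{1/2}.
\]
Obtain $\widetilde g_T$ from $\widehat g_T$ by setting to zero the entries of absolute value at most $e_T$. \textit{Accept} $T$ if $\|\widetilde g_T\|>100e_T\sqrt{p_0}$. Take any accepted $T$, project $\widetilde g_T$ on the orthogonal complement of $v$, and normalize. The result is $\widehat u(v)$. If no $T$ is accepted or the projection vanishes, the step returns nothing.

\subsection{The List of Subspaces}

For each $S$ as above, set $v_0=\widehat u(0)$ and
\begin{equation}\label{eq:update}
v_{t+1}=\frac{v_t+2^{-t/2-1}\widehat u(v_t)}{\|v_t+2^{-t/2-1}\widehat u(v_t)\|},\qquad 0\le t<t_*=\lceil2\log_2(B/\eta)\rceil,
\end{equation}
stopping early if a step returns nothing. The same sequence of batches serves all $S$. Record the span of $\{\mathbf e_k:k\in S\}$ and $v$, for $v=0$ and for each iterate.

\subsection{The Selection Step}\label{sec:select}

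For $\vartheta=(b,s)\in\R^p\times[1,\bar\sigma]$, let
\[
\psi_\vartheta(y,x)=s^{-1/2}\exp\{-(y-x\trans b)^2/(2s^2)\},
\]
and let $\widehat A(\vartheta)$ be its average over a fresh batch. Maximizing this criterion fits one component at a time, as in the partial $L_2$ fits of Scott (2001). Let $b$ range over $\eta$-nets of the balls of radius $\bar\sigma B$ in the listed subspaces, and let $s$ range over an $\eta$-net of $[1,\bar\sigma]$.

Keep the grid points with $\widehat A\ge4\xi/m$, where $\xi$ is a small constant. Join two kept points if their $b$-parts are less than $\Gamma m/2$ apart. In each connected group, take the maximizer $(\widehat b,\widehat s)$ of $\widehat A$, and report a component with
\[
\widehat\phi=\widehat b/\widehat s,\qquad \widehat\pi=(2\widehat s)^{1/2}\widehat A(\widehat b,\widehat s).
\]
Form $\widehat F_k$ from the reported components as in Condition~\ref{c:sig}, and return
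\[
\hSR=\{k:\widehat F_k(0)>\tau/2\},\qquad \hSH=\{k:\inf_a\widehat F_k(a)>\tau/2\}.
\]
The infimum is attained at a reported coefficient, because $\widehat F_k$ is concave in $\arsinh a$ between consecutive coefficients and monotone outside their range.

\section{Discussion}

Sharing effects across latent clusters reduces the information needed for heterogeneity pursuit by as much as the parameter count suggests. With equally likely clusters, polynomial-time methods cannot in general use this reduction. Theorem~\ref{thm:hard} applies to penalized EM algorithms, fusion methods and convex relaxations alike, with any tuning, initialization and number of restarts that fit in polynomial time. It concerns the sample size at which selection becomes possible. It does not rule out gains in accuracy from sharing once that size is passed.

The gap in Theorem~\ref{thm:hard} appears when $m$ grows as a power of $p_0$. A stronger assumption narrows the slack. The proof needs only $nd\log^3p_0=o(\kappa p_0)$, together with hardness of CLWE in a dimension $d=o(p_0)$, at noise level $p_0^{-5}$, for time $\mathrm{poly}(p_0)$. If this hardness holds for $d=\lceil\log^3p_0\rceil$, then $p_0^{1-\varepsilon}$ can be replaced by $p_0/\log^7p_0$, and the gap already appears for polylogarithmic $m$.

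Several questions remain. Our hard models have a polynomially large signal-to-noise ratio, and we do not determine the threshold at moderate ratios or its constant for fixed $m$. The algorithm is designed to establish the threshold: it uses the standard normal design, and the degree of its running time grows with $p_{00}$. Finally, for a single very unbalanced weight vector, as opposed to the class of all vectors bounded below by $\alpha$, our upper and lower bounds need not agree.

\section*{Supplementary Materials}
\appendix

\section{Proofs of the Main Theorems}

\subsection{Standard Tools}

We write $\varphi$ for the standard normal density. Besides the inequalities of Hoeffding and Bernstein and Gaussian concentration, we use four known facts.

\begin{enumerate}
\item[(T1)] If a class of sets has shatter coefficient $\mathsf S$ on $2N$ points, then with probability at least $1-8e^{-L}$ all its members satisfy $P\le2P_N+\epsilon_N$ and $P_N\le2P+\epsilon_N$. Here $P_N$ is the empirical measure and $\epsilon_N=4(\log\mathsf S+L)/N$ (Boucheron et al., 2005, Theorem 5.1).
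\item[(T2)] Choosing $m$ sets greedily from a family covers at least $1-1/e$ times as many points as the best choice of $m$ sets (Nemhauser et al., 1978).
\item[(T3)] An isotropic log-concave density on $\R^r$ is bounded below on the ball of radius $1/9$ by a positive constant depending only on $r$ (Lov\'asz and Vempala, 2007, Theorem 5.14).
\item[(T4)] Let $\mathbf G$ be an $a\times a'$ matrix with independent $N(0,1)$ entries. Then $\E\|M\mathbf G\|\le\|M\|_F+\sqrt{a'}\|M\|$ for fixed $M$. If $a\le a'$, the smallest singular value of $\mathbf G$ has mean at least $\sqrt{a'}-\sqrt a$ (Gordon, 1985).
\end{enumerate}

Apply (T3) to a normal law conditioned on a convex set and placed in isotropic position, and pull back a small cube. It follows that every convex set of positive normal probability contains a closed parallelepiped carrying at least a fraction $c_r>0$ of that probability.

\subsection{Analysis of the Selection Step}

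Write $b-b_j=(\delta_1,\delta')$, separating the intercept, and put $V=s^2+\sigma_j^2+\|\delta'\|^2$. A Gaussian integral gives
\[
\Psi_j(b,s):=\E(\psi_{(b,s)}\mid z=j)=(s/V)^{1/2}e^{-\delta_1^2/(2V)} .
\]
This is at most $C/\|\delta'\|$ and at most $C/|\delta_1|$, so
\begin{equation}\label{eq:far}
\Psi_j(b,s)\le C/\|b-b_j\| .
\end{equation}
Let $\vartheta=(b,s)$, and suppose that either $\vartheta'=(b_j,\sigma_j)$, or $s=1$ and $\vartheta'=(b_j,1)$. With $\rho=\|\vartheta-\vartheta'\|$ we have
\begin{equation}\label{eq:near}
1-\rho^2\le\frac{\Psi_j(\vartheta)}{\Psi_j(\vartheta')}\le1-c\min(1,\rho^2).
\end{equation}
Indeed, in both cases the square of the ratio equals $\{1-(\rho^2-\delta_1^2)/V\}e^{-\delta_1^2/V}$. This lies between $1-\rho^2/V$ and $e^{-\rho^2/V}$, and $2\le V\le2\bar\sigma^2+\rho^2$.

\begin{lemma}\label{lem:select}
Choose $\xi$ small, then $\eta$ small, then $\Gamma$ large. Suppose that a list of at most $e^{CL}$ subspaces of dimension at most $p_{00}+2$ contains a good one. Then the selection step, run on at least $C'mL$ fresh observations, returns $\SR$ and $\SH$ with probability at least $1-e^{-L}$.
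\end{lemma}

\begin{proof}
Let $A=\sum_j\pi_j\Psi_j$. The grid has $e^{O(L)}$ points and $0\le\psi_\vartheta\le1$. By Bernstein's inequality, with the stated probability, $|\widehat A-A|\le\xi(A+1/m)$ on the whole grid.

For a grid point $\vartheta=(b,s)$, let $b_j$ be the true vector nearest to $b$. All others are at distance at least $\Gamma m/2$, so by \eqref{eq:far} they contribute at most $\xi/m$ to $A$. Hence
\begin{equation}\label{eq:local}
|\widehat A(\vartheta)-\pi_j\Psi_j(\vartheta)|\le3\xi(\pi_j+1/m).
\end{equation}
A kept point has $A\ge\xi/m$, and so $\|b-b_j\|\le Cm/\xi<\Gamma m/4$ by \eqref{eq:far}. Two kept points are therefore joined exactly when they have the same nearest component.

Call $j$ heavy if $\pi_j\ge\sqrt\xi/m$. For such $j$, the right side of \eqref{eq:local} is at most $6\sqrt\xi\,\pi_j$. The good subspace supplies a grid point within $C\eta$ of $(b_j,\sigma_j)$. Since $\Psi_j(b_j,\sigma_j)=(2\sigma_j)^{-1/2}$, \eqref{eq:near} shows that at this point
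\[
\widehat A\ge(1-C\sqrt\xi)\,\pi_j(2\sigma_j)^{-1/2}\ge4\xi/m .
\]
So the group of $j$ is nonempty. Applying \eqref{eq:local} and \eqref{eq:near} to its maximizer gives
\[
\|(\widehat b_j,\widehat s_j)-(b_j,\sigma_j)\|\le C\xi^{1/4},\qquad|\widehat\pi_j-\pi_j|\le C\xi^{1/4}\pi_j .
\]
Both partial derivatives of $(a,s)\mapsto\arsinh(a/s)$ are bounded by one for $s\ge1$. Thus $\varrho(\widehat\phi_{kj},\phi_{kj})\le C\xi^{1/4}$ for every $k$.

The components that are not heavy have total weight at most $\sqrt\xi$. By \eqref{eq:local}, their total reported weight is at most $C\sqrt\xi$. Altogether $\sup_{k,a}|\widehat F_k(a)-F_k(a)|\le C\xi^{1/4}<\tau/2$, and Condition~\ref{c:sig} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}

We prove the upper bound here and the lower bound at the end of Section~\ref{sec:hard}. Let $\xi'>0$ be a small constant. A member of $\Theta$ has its vectors $(b_j)$ determined by the number of components, the two index sets, and at most $p_0+mp_{00}+m$ real parameters. So the tuples $(b_j)$ arising in $\Theta$ have a $\xi'$-net $\mathcal F$, in the distance $\max_j\|b_j-b_j'\|$, that consists of such tuples and has $\log|\mathcal F|\le Cp_0L$.

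On half of the data, maximize over $(b_l')\in\mathcal F$ the sample version of
\[
M(b')=\E\max_l\psi_{(b_l',1)}(y,x).
\]
By Hoeffding's inequality, the sampling error is at most $\xi'$ throughout $\mathcal F$ with probability tending to one. Put $M_*=\sum_j\pi_j\Psi_j(b_j,1)$. By \eqref{eq:near}, the net point next to the truth has $M\ge M_*-\xi'$.

For any $b'\in\mathcal F$, let $d_j=\min_l\|b_l'-b_j\|$. By Condition~\ref{c:sep}, all $b_l'$ except the nearest are at distance at least $\Gamma m/2$ from $b_j$. Bounding the maximum by a sum and using \eqref{eq:far} and \eqref{eq:near}, we get
\[
M(b')\le M_*-c\sum_j\pi_j\min(1,d_j^2)+C/\Gamma .
\]
The maximizer $(\widehat b_l)$ therefore has $\sum_j\pi_j\min(1,d_j^2)\le C(\xi'+1/\Gamma)<\eta^2$, for $\xi'$ small and $\Gamma$ large. Hence $\|\widehat b_l-b_j\|\le\eta$ for some $l$ and $j$.

List the spans of $\widehat b_l$ and $\{\mathbf e_k:k\in S\}$, over all $l$ and all $|S|\le p_{00}$. Every $\phi_{j'}$ differs from $b_j/\sigma_j$ by a vector supported on $\SH$, so the list contains a good subspace. Lemma~\ref{lem:select}, applied to the other half of the data, completes the proof. \qed

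\subsection{Proof of Theorem \ref{thm:alg}}

By Lemma~\ref{lem:select}, it suffices to show that the run with $S=\SH\cup\{1\}$ records a good subspace. For large $p_0$ we have $N\le e^{7L}$.

Let $\beta$ be the common restriction of the $\phi_j$ to $S^c$. It has at most $p_0$ nonzero entries, and $\|\beta\|\le B$. Fix an input $v$ with $\operatorname{supp}v\subset\operatorname{supp}\beta$, and set
\[
\Delta=\beta-(v\trans\beta)v,\qquad\omega=(1+\|\Delta\|^2)^{1/2},\qquad G=(\Delta\trans x+\epsilon)/\omega .
\]
The subspace recorded for $v$ is good if $\|\Delta\|\le\eta$. The model becomes
\begin{equation}\label{eq:reduced}
y=\ell_z(w)+\sigma_z\omega G,\qquad x^\perp=\Delta G/\omega+\chi .
\end{equation}
Here the $\ell_j$ are affine with coefficient norm at most $\bar\sigma B$, and $w$ and $G$ are standard normal. The vector $\chi$ is centered normal with covariance at most $I$, and $w,z,G,\chi$ are independent. For a threshold $T$, define
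\[
q_T=\PP\{y>T(w)\},\qquad\lambda_T=\E[G\,1\{y>T(w)\}]=\E\,\varphi\Bigl(\frac{T(w)-\ell_z(w)}{\sigma_z\omega}\Bigr).
\]
Let $\bar q=1$ if $\kappa=m^2$, and $\bar q=\alpha$ otherwise.

\begin{lemma}\label{lem:env}
With probability at least $1-Ce^{-L}$, some $T\in\mathcal T$ has $q_T\le\bar q$ and $\lambda_T^2\ge c\bar q/(\kappa L)$.
\end{lemma}

\begin{proof}
Suppose $\kappa=m^2$. Take $j$ with $\pi_j\ge1/m$, and $T\in\mathcal T$ with $\E\{T(w)-\ell_j(w)\}^2\le1$. Since $\sigma_j\omega\ge1$, Jensen's inequality gives $\lambda_T\ge\varphi(1)/m$.

Now suppose $\kappa=1/\alpha<m^2$. Consider the power of two $H$ with $1\le H/(\bar\sigma\omega\sqrt{20L})<2$. Partition $\R^r$ into convex cells according to the smallest $j$ that maximizes $\ell_j(w)$. By (T3), the cells of positive probability contain parallelepipeds $Q_j$ with $\sum_j\PP(w\in Q_j)\ge c$. (If $r=0$, take the single cell itself.) Consider the caps
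\[
\{w\in Q_j,\ y>\ell_j(w)+H\}.
\]
On $Q_j$, $\ell_j$ is the largest of the affine functions. An observation can therefore lie in one of these caps only if $G_i>\sqrt{20L}$. So all of them are empty with probability at least $1-Ne^{-10L}$.

A lifted point lies in one of these caps whenever $w_i\in Q_j$, $z_i=j$ and $G_i>0$ for some $j$. This event has probability at least $c\alpha$. By Bernstein's inequality and (T2), with probability at least $1-Ce^{-L}$ the greedy union contains no observation and at least $8c_1\alpha N$ lifted points, for a constant $c_1\in(0,1/2)$.

Unions of $m$ caps have shatter coefficient at most $N^{Cm}$, and vertical translates of caps are caps. For $C_0$ large, (T1) holds with $\epsilon_N\le c_1\alpha$. Writing $q(t)=q_{T_H-t}$, we obtain
\[
q(0)\le c_1\alpha,\qquad q(H)\ge2c_1\alpha .
\]
By \eqref{eq:reduced}, $q$ is nondecreasing and differentiable, with $q'(t)\le\lambda_{T_H-t}/\omega$. Apply the mean value theorem between $0$ and the first point where $q=2c_1\alpha$. It gives $t\in[0,H]$ with
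\[
q(t)\le\alpha,\qquad\lambda_{T_H-t}\ge c_1\alpha\omega/H\ge c\alpha/\sqrt L .
\]
Round $t$ down to a multiple of $H/N$. This does not increase $q$. It changes $\lambda$ by at most $H/(N\omega)\le C\sqrt L/N$, which is negligible compared with $\alpha/\sqrt L$.
\end{proof}

\begin{lemma}\label{lem:dir}
If $\|\Delta\|>\eta$, then with probability at least $1-Ce^{-L}$ the direction step returns a unit vector $\widehat u\perp v$ with $\operatorname{supp}\widehat u\subset\operatorname{supp}\beta$ and $\bigl\|\widehat u-\Delta/\|\Delta\|\bigr\|\le1/20$.
\end{lemma}

\begin{proof}
Condition on the first batch, and note that $\log|\mathcal T|\le CL$. Put
\[
\widehat\lambda_T=\frac1N\sum_iG_i1\{y_i>T(w_i)\},\qquad g_T=\widehat\lambda_T\Delta/\omega .
\]
Given all $(w_i,z_i,G_i)$, each entry of $\widehat g_T-g_T$ is centered normal with variance at most $\widehat q_T/N$, by \eqref{eq:reduced}. Next fix $T$, and condition on all $(w_i,z_i)$ and on the indicators. The $G_i$ that enter $\widehat\lambda_T$ are then independent normal variables restricted to right half-lines, and each is stochastically larger than $N(0,1)$. For $C_1$ large, a union bound shows that with probability at least $1-e^{-L}$,
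\begin{equation}\label{eq:unif}
\|\widehat g_T-g_T\|_\infty\le e_T\quad\text{and}\quad\widehat\lambda_T\ge-e_T\qquad\text{for all }T\in\mathcal T .
\end{equation}
On this event, $\widetilde g_T$ is supported in $\operatorname{supp}\Delta\subset\operatorname{supp}\beta$, and $\|\widetilde g_T-g_T\|\le2e_T\sqrt{p_0}$.

If $T$ is accepted, then $|\widehat\lambda_T|\ge\|g_T\|>98e_T\sqrt{p_0}$, so \eqref{eq:unif} forces $\widehat\lambda_T>0$. Since $g_T\perp v$, the projection does not increase the error. After normalization the error is at most $4/98<1/20$.

It remains to show that the threshold of Lemma~\ref{lem:env} is accepted. Clip the $G_i$ at $\pm\sqrt{20L}$. With probability at least $1-e^{-3L}$ this changes no observation, and it changes $\lambda_T$ by at most $e^{-10L}=o(\lambda_T)$. The clipped summands of $\widehat\lambda_T$ have variance at most $20L\bar q$. As $\bar q\ge1/\kappa$, Bernstein's inequality gives $\widehat\lambda_T\ge\lambda_T/2$ and $\widehat q_T\le2\bar q$ with probability at least $1-Ce^{-L}$. Since $\|\Delta\|/\omega\ge\eta/2$,
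\[
\|g_T\|^2\ge\frac{c\eta^2\bar q}{\kappa L},\qquad\text{while}\qquad p_0e_T^2\le\frac{2C_1\bar q}{C_0\kappa L^2}.
\]
For $C_0$ large we get $\|g_T\|>102e_T\sqrt{p_0}$, so $T$ is accepted.
\end{proof}

Each step uses fresh data. With probability at least $1-CLe^{-L}$, Lemma~\ref{lem:dir} therefore applies at every step until a good subspace has been recorded. Suppose that on this event none is recorded. Then $\beta\ne0$; put $v^*=\beta/\|\beta\|$. We claim that $\|v_t-v^*\|\le2^{-t/2}$ for all $t\le t_*$.

For $t=0$ this is Lemma~\ref{lem:dir} with $v=0$. Suppose that $a=\|v_t-v^*\|\le\delta=2^{-t/2}$. The angle $\gamma$ between $v_t$ and $v^*$ is at most $60$ degrees, and the inner product of $\Delta/\|\Delta\|$ with $v^*-v_t$ is $\sin\gamma=a\cos(\gamma/2)\ge0.86a$. Hence $\widehat u\trans(v^*-v_t)\ge3a/4$, and
\[
\|v_t+\tfrac\delta2\widehat u-v^*\|^2\le a^2-\tfrac34a\delta+\tfrac14\delta^2\le\tfrac12\delta^2 ,
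\]
where the last step uses convexity in $a\in[0,\delta]$. Since $\widehat u\perp v_t$, the normalization in \eqref{eq:update} is a projection on the unit ball. It does not increase the distance to $v^*$, and the claim follows.

At $t=t_*$ we get $\|\Delta\|\le B2^{-t_*/2}\le\eta$, a contradiction. The procedure uses $O(L)$ batches, hence at most $C\kappa p_0L^4$ observations. All its enumerations have size $(pB)^{O(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

Let $\rnd t$ denote the integer nearest to $t$, and put
\[
K=\log p_0,\qquad d=\lceil p_0^{\varepsilon/2}\rceil,\qquad h_0=24\sqrt d,\qquad D=2\lfloor p_0/4\rfloor,\qquad\sigma_0=p_0^{-4}.
\]
In both cases of the theorem $n\le p_0^3$. We call a quantity negligible if it is smaller than every fixed power of $1/p_0$.

\paragraph{Step 1: Writing the label as a rounded Gaussian mixture.}
For a finite measure $\Lambda$ on pairs $(\mu,h)\in\R\times[0,\infty)$, define
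\[
\operatorname{cost}(\Lambda)=\int\min\{1,h_0^2/h^2\}\,d\Lambda .
\]
The integrand is $1$ at $h=0$, and $N(\mu,0)$ is a point mass. The point of the next lemma is that the cost of an interval does not grow with its length.

\begin{lemma}\label{lem:interval}
For every interval $I$ of length at most $p_0$, there is a measure $\Lambda_I$ of cost at most $11Kh_0$ such that $\int N(\mu,h^2)\,d\Lambda_I$ differs negligibly in total variation from Lebesgue measure on $I$.
\end{lemma}

\begin{proof}
Put $h_{-1}=0$ and $h_l=2^lh_0$ for $l\ge0$. Let $I_l$ be $I$ with a piece of length $Kh_l$ removed from each end. It is empty after $O(K)$ steps. Write $\varphi_h$ for the $N(0,h^2)$ kernel, and define
\[
f_l=1_{I_l}-1_{I_{l+1}}*\varphi_{(h_{l+1}^2-h_l^2)^{1/2}},\qquad l\ge-1 .
\]
Then $f_l*\varphi_{h_l}=1_{I_l}*\varphi_{h_l}-1_{I_{l+1}}*\varphi_{h_{l+1}}$. The sum telescopes to
\[
1_I=\sum_{l\ge-1}f_l*\varphi_{h_l}.
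\]
We have $f_l\ge0$ on $I_l$. The distance from $I_{l+1}$ to the complement of $I_l$ is $K(h_{l+1}-h_l)$, which is at least $K/\sqrt3$ standard deviations of the kernel in $f_l$. So the negative part of $f_l$ has mass at most $p_0e^{-K^2/6}$, which is negligible. Also $\int f_l=|I_l|-|I_{l+1}|\le2Kh_{l+1}$.

Let $\Lambda_I$ put the density $\max(f_l,0)$ on the line $h=h_l$, for each $l$. Its cost is at most
\[
2Kh_0+\sum_{l\ge0}4^{-l}\cdot2Kh_{l+1}+o(1)=10Kh_0+o(1).\qedhere
\]
\end{proof}

In case (b), arrange the weights in decreasing order and append a zero. Then
\[
\sum_j\pi_j1_{[j-1/2,\,j+1/2)}=\sum_j(\pi_j-\pi_{j+1})1_{[1/2,\,j+1/2)} .
\]
The coefficients on the right are nonnegative and sum to $\pi_{\max}$. The corresponding combination $\Lambda$ of the measures in Lemma~\ref{lem:interval} has cost at most $11Kh_0\pi_{\max}$.

In case (a) with $m\le K^2$, use this construction with equal weights. In case (a) with $m>K^2$, let $I=[1/2,m+1/2)$. Let $\pi$ be the law of the rounding of a variable that is uniform on $I$ with probability $m\alpha$, and otherwise is $N((m+1)/2,m^2/K^2)$ conditioned on $I$. Then $\alpha\le\pi_j\le1/4$ for large $p_0$. The conditioning has a negligible effect. So we take $\Lambda$ to be $\alpha\Lambda_I$ plus a mass $1-m\alpha$ at $((m+1)/2,m/K)$. Its cost is at most $11Kh_0\alpha+K^2h_0^2/m^2$.

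Normalize $\Lambda$, whose mass differs negligibly from one. It is built from explicit one-dimensional densities and can be sampled in polynomial time. Its cost is at most $CdK^3/\kappa$ in case (a), and at most $CdK^3\pi_{\max}$ in case (b). In every case we have obtained:
\begin{itemize}
\item a unimodal weight sequence $\pi$ with $\pi_{\max}\le1/4$;
\item a probability measure $\Lambda$ with $n\operatorname{cost}(\Lambda)=o(p_0)$;
\item the property that, if $(\mu,h)\sim\Lambda$ and $\zeta\sim N(\mu,h^2)$, then the law of $\rnd\zeta$ differs negligibly from $\pi$.
\end{itemize}

\paragraph{Step 2: The hard models.}
Choose a half-integer $j_0$ with weight at least $3/8$ on each side. The even labels and the odd labels also have weight at least $3/8$ each. This is because the upper level sets of $\pi$ are intervals, which gives $|\sum_j(-1)^j\pi_j|\le\pi_{\max}$.

Let $X$ be the $n\times D$ matrix of predictors $2,\ldots,D+1$. Draw $\beta\sim N(0,I_D)$, and draw $J$ uniformly from $\{D+2,\ldots,p\}$. For $\iota\in\{0,1\}$, consider the model
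\begin{equation}\label{eq:hardmodel}
y_i=\frac{z_i-j_0}{\sigma_0}+\frac{(X\beta)_i}{\sigma_0}+\iota(-1)^{z_i}x_{iJ}+\epsilon_i,\qquad z_i\sim\pi .
\end{equation}
With probability tending to one, $\|\beta\|\le2\sqrt D$ and $\min_k|\beta_k|\ge\sigma_0$. The model then belongs to $\Theta'$. Indeed, all variances are one, $\|\phi_j\|\le p_0^6$, and the separation is at least $p_0^4$. Each predictor in $X$ has $F_k(0)\ge\arsinh1>\tau$. For the intercept, and for $x_J$ when $\iota=1$, the coefficients split into two groups of weight at least $3/8$ at $\varrho$-distance one. The triangle inequality then gives $\inf_aF_k(a)\ge3/8$.

For $\iota=0$ we have $\SH=\{1\}$. For $\iota=1$ we have $\SH=\{1,J\}$ and $\SR=\{1,\ldots,D+1,J\}$.

These data can be generated in another way. Draw independent $(\mu_i,h_i)\sim\Lambda$ and $\zeta_i\sim N(\mu_i,h_i^2)$, and set
\begin{equation}\label{eq:ideal}
y^0=X\beta+\zeta+\sigma_0\epsilon,\qquad r_i=\zeta_i\bmod2 .
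\end{equation}
Then put
\begin{equation}\label{eq:map}
\sigma_0y_i=y_i^0+(\rnd{r_i}-r_i)-j_0+\iota\sigma_0(-1)^{\rnd{r_i}}x_{iJ}.
\end{equation}
The residue $r_i$ determines both the rounding error of $\zeta_i$ and the parity of $\rnd{\zeta_i}$. So \eqref{eq:map} is \eqref{eq:hardmodel} with $z_i=\rnd{\zeta_i}$. Let $P_\iota$ be the resulting joint law of the data, the revealed labels and $J$. It differs negligibly from the law under \eqref{eq:hardmodel}. The weights, intercepts and variances are deterministic, so revealing them changes nothing.

Call observation $i$ \textit{exposed} if $h_i<h_0$ or $i\le p_0/8$. Let $E$ be the set of exposed observations and $F$ its complement. Define $Q_\iota$ in the same way as $P_\iota$, except that the $r_i$, $i\in F$, are replaced by fresh independent variables uniform modulo $2$. By Markov's inequality, $\sum_i\min\{1,h_0^2/h_i^2\}=o_P(p_0)$. So with probability tending to one,
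\begin{equation}\label{eq:budget}
|E|\le D/2,\qquad\sum_{i\in F}h_i^{-2}\le D/h_0^2 .
\end{equation}

\paragraph{Step 3: No polynomial-time test distinguishes $P_\iota$ from $Q_\iota$.}
We map planted CLWE samples to $P_\iota$ and null samples to $Q_\iota$, up to $o(1)$ in total variation. We use noise level $\varsigma=d^{-10/\varepsilon}\le p_0^{-5}$. The reduction may abort on events of probability $o(1)$.

First we make the secret Gaussian. Put $\nu^2=16d/D$, and draw $R^2$ as $\nu^2$ times a chi-squared variable with $D/2$ degrees of freedom. With probability tending to one, $R^2\ge4d$. Double each response, so that it is defined modulo $2$ and the secret has norm $2\sqrt d$. Append $D/2-d$ fresh normal coordinates to each $g_i$, and add $(R^2-4d)^{1/2}$ times the first of them to the response. Finally, apply one uniformly random rotation to all the design vectors. The secret now has norm $R$ and a uniform direction, independently of the design.

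Draw the pairs $(\mu_i,h_i)$, and use one transformed sample for each $i\in F$. We hold an $|F|\times D/2$ standard normal matrix $\mathbf G$ and a response vector $u$. In the null case $u$ is uniform modulo $2$ and independent of everything else. In the planted case, up to $o(1)$ in total variation,
\[
u=t\bmod2,\qquad t=\mathbf Gs+2\varsigma e,\qquad s\sim N(0,\nu^2I),\quad e\sim N(0,I),
\]
with $s,e,\mathbf G$ independent.

Generate $X_E$, $\zeta_E$ and $\epsilon_E$ directly. By \eqref{eq:budget}, there is a $D\times D/2$ matrix $U$ with orthonormal columns and $X_EU=0$. With a fresh standard normal matrix $\mathbf G'$, set
\[
X_F=\mathbf GU\trans+\mathbf G'(I-UU\trans).
\]
Then $X$ is a standard normal matrix independent of the $(\mu_i,h_i)$, and $X_FU=\mathbf G$.

Let $W=\operatorname{diag}(h_i:i\in F)$. Given $X$ and the $(\mu_i,h_i)$, the vector $(\beta,\zeta_F,\sigma_0\epsilon_F)$ in \eqref{eq:ideal} should be normal with mean $(0,\mu_F,0)$ and covariance $\Sigma=\operatorname{diag}(I,W^2,\sigma_0^2I)$. The unknown vector $(Us,-t,2\varsigma e)$ is centered normal, with a covariance $\Sigma_1$ that can be computed from $U$ and $\mathbf G$.

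We claim that $\Sigma_1\preceq\Sigma$. By \eqref{eq:budget}, (T4) and Gaussian concentration, $\|W^{-1}\mathbf G\|\le3\sqrt D/h_0$ with probability tending to one. The linear map from the standard normal vector $(s/\nu,e)$ to $\Sigma^{-1/2}(Us,-t,2\varsigma e)$ then has norm at most
\[
\nu+\nu\|W^{-1}\mathbf G\|+2\varsigma/h_0+2\varsigma/\sigma_0\le\tfrac12+o(1),
\]
which proves the claim.

We now supply the missing covariance ourselves, a device familiar from lattice cryptography (Peikert, 2010; Kim et al., 2023). Draw
\[
(\beta',\zeta',\epsilon')\sim N\bigl((0,\mu_F,0),\ \Sigma-\Sigma_1\bigr)
\]
with fresh randomness, and compute
\begin{align*}
y_E^0&=X_E\beta'+\zeta_E+\sigma_0\epsilon_E, & r_E&=\zeta_E\bmod2,\\
y_F^0&=X_F\beta'+\zeta'+\epsilon', & r_F&=(\zeta'-u)\bmod2 .
\end{align*}
Draw $J$ and the remaining predictors, and apply \eqref{eq:map}. The labels to be revealed belong to exposed observations, so they are available.

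In the planted case, define for the analysis
\[
\beta=\beta'+Us,\qquad\zeta_F=\zeta'-t,\qquad\sigma_0\epsilon_F=\epsilon'+2\varsigma e .
\]
These have exactly the required conditional law, and they are conditionally independent of $(\zeta_E,\epsilon_E)$. Since $X_EU=0$ and $X_FUs-t+2\varsigma e=0$, the computed $y^0$ and $r$ satisfy \eqref{eq:ideal}. The output therefore has law $P_\iota$, up to $o(1)$.

The vector $u$ enters only through $r_F$. In the null case all the other inputs to \eqref{eq:map}, and the revealed labels, keep their joint law, while $r_F$ is uniform and independent of them. The output has law $Q_\iota$, up to $o(1)$.

The reduction takes time polynomial in $p_0$, and hence in $d$. By Condition~\ref{c:hard}, every polynomial-time test has advantage $o(1)$ between $P_\iota$ and $Q_\iota$.

\paragraph{Step 4: $Q_0$ and $Q_1$ are close in total variation.}
Under $Q_\iota$, for $i\in F$, the variable $V_i=\rnd{r_i}-r_i$ is uniform on $[-1/2,1/2]$ and independent of the sign $(-1)^{\rnd{r_i}}$. Condition on the $(\mu_i,h_i)$, all predictors, $\zeta$, $\epsilon$, $J$ and the signs. The only remaining randomness is $(\beta,V_F)$.

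Passing from $\iota=0$ to $\iota=1$ adds to $\sigma_0y$ the fixed vector $a$ with entries $a_i=\pm\sigma_0x_{iJ}$. On the event \eqref{eq:budget}, $X_E$ almost surely has full row rank. Let $\delta$ be the least-norm solution of $X_E\delta=a_E$. Adding $a$ is the same as shifting $\beta$ by $\delta$ and $V_F$ by $a_F-X_F\delta$. The conditional total variation distance is therefore at most
\[
\|\delta\|+\|a_F-X_F\delta\|_1 .
\]
By \eqref{eq:budget}, (T4) and Gaussian concentration, with probability tending to one the smallest singular value of $X_E$ is at least $\sqrt D/4$ and $\|a_E\|\le\sigma_0\sqrt D$. Then $\|\delta\|\le4\sigma_0$. Given $E$, the matrix $X_F$ is independent of $\delta$, so on this event the second term has mean at most $5n\sigma_0\le5/p_0$. Hence the total variation distance between $Q_0$ and $Q_1$ tends to zero.

\paragraph{Step 5: Conclusion.}
By Steps 3 and 4, every polynomial-time test has advantage $o(1)$ between $P_0$ and $P_1$, even if it is shown $J$. The random models lie in $\Theta'$ with probability tending to one, so the statement about tests follows.

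Given a polynomial-time selection procedure, run it on the data without showing it $J$, and test whether
\[
\hSH=\{1,J\}\qquad\text{or}\qquad\hSR=\{1,\ldots,D+1,J\}.
\]
Under $P_0$ the index $J$ is independent of the input of the procedure, so this event has probability at most $2/(p-D-1)=o(1)$. It therefore has probability $o(1)$ under $P_1$, where it is the event that at least one of the two sets is recovered. This proves Theorem~\ref{thm:hard}. \qed

\paragraph{The lower bound in Theorem \ref{thm:stat}.}
Let $n\le p_0/5$. Use equal weights, and declare every observation exposed. Then \eqref{eq:budget} holds and $P_\iota=Q_\iota$, so Step 3 is not needed. Steps 4 and 5 apply to every procedure, whatever its running time. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
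\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \textit{ESAIM: Probability and Statistics} 9, 323--375.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
\item Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In \textit{Proceedings of STOC 2021}.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.
\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In \textit{Proceedings of ICML 2021}.
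\item Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.
\item Gan, C., May, J. and Feng, Z. (2026). Tests of covariate effects and model selection in finite mixture regression model. arXiv:2611.15978.
\item Gao, C. and Lafferty, J. (2020). Model repair: robust recovery of over-parameterized statistical models. arXiv preprint.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \textit{Israel Journal of Mathematics} 50, 265--289.
\item Hermann, P. and Holzmann, H. (2021). Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245.
\item Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. \textit{Journal of the American Statistical Association} 102, 1025--1038.
\item Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.
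\item Kim, D., Lee, D., Seo, J. and Song, Y. (2023). Toward practical lattice-based proof of knowledge from Hint-MLWE. In \textit{Proceedings of CRYPTO 2023}.
\item Li, Y., Yu, C., Zhao, Y., Yao, W., Aseltine, R. H. and Chen, K. (2020). Pursuing sources of heterogeneity in modeling clustered population. arXiv:2003.04787.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures and Algorithms} 30, 307--358.
\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \textit{Journal of the American Statistical Association} 112, 410--423.
\item Nemhauser, G. L., Wolsey, L. A. and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions, I. \textit{Mathematical Programming} 14, 265--294.
\item Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. In \textit{Proceedings of CRYPTO 2010}.
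\item Scott, D. W. (2001). Parametric statistical modeling by minimum integrated square error. \textit{Technometrics} 43, 274--285.
\item St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \textit{TEST} 19, 209--256.
\end{list}

\end{document}
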